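# Convergence of the Projected Subgradient Method for Strongly Area-Monotone Variational Inequalities on the Solution Set of Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected subgradient method of Anh, Anh and Kuno for a variational inequality posed on the solution set of a pseudomonotone, strictly paramonotone Ky Fan inequality in $\mathbb R^n$. We correct its step sizes and weaken the strong monotonicity of the cost mapping: only the sum of the two smallest eigenvalues of the symmetrized Jacobian must have a positive lower bound. Such a mapping need not be monotone or a gradient, and the problem need not have a Minty solution. If the mapping is also Lipschitz, coercive and continuously differentiable, then every cluster point of the iterates is a solution. The whole sequence converges when there are finitely many solutions, which holds after almost every constant shift of the mapping. With explicit step sizes, it also converges when the Ky Fan inequality has a Hölder error bound. For affine mappings, no weaker condition on the symmetric part is sufficient for this method.

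**Keywords** Variational inequalities · Ky Fan inequalities · Nonmonotone mapping · Area contraction · Global convergence

**Mathematics Subject Classification (2020)** 65K15 · 90C33

## 1 Introduction

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The *Ky Fan inequality* $KF(f,C)$ has the solution set

$$S=\{s\in C:\ f(s,y)\ge0\ \ \forall y\in C\}.$$

Given $F:C\to\mathbb R^n$, we consider Problem $VIKF(F,f,C)$:

$$\text{Find } z\in S\text{ such that }\langle F(z),x-z\rangle\ge0\quad\forall x\in S.$$

Its solution set is denoted by $Z$. The choice $f=0$ gives an ordinary variational inequality, and $f(x,y)=\langle G(x),y-x\rangle$ gives a lexicographic one.

Anh, Anh and Kuno [3] alternate a projected subgradient step for $f$ with a projected step along $-F$ of size proportional to $\xi_k$. Their Theorem 3.1 asserts convergence to the unique solution when $f$ is pseudomonotone and strictly paramonotone and $F$ is Lipschitz and strongly monotone. It is stated with $\sum\xi_k<\infty$, and in that form it is false (Example 4.1). With suitable step sizes, convergence of schemes of this type for a strongly monotone upper level is known; see Yamada and Ogura [23], Maingé [15, 16], and Thuy and Hai [20].

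Recent work obtains rates when both levels are monotone, or when the upper level is a convex objective [1, 6, 9, 18]. Samadi and Yousefian [18] also treat a nonconvex objective under weak sharpness. For a single level, the usual substitute for monotonicity is the existence of a Minty solution (see [2]). In these results the cost mapping is monotone, is a gradient, or admits a Minty solution.

We prove convergence for a class of mappings that may have none of these properties. Let $\mu_1(x)\le\mu_2(x)\le\cdots$ be the eigenvalues of $\frac12(F'(x)+F'(x)^T)$. Strong monotonicity means $\mu_1\ge\beta>0$. We ask only for

$$\mu_1(x)+\mu_2(x)\ge2\beta>0,\tag{1.1}$$

and only along $S$. Our standing assumptions are as follows.

**(B₁)** Each $f(x,\cdot)$ is convex. The vectors $w^k$ that the algorithm selects from
$$\partial_2^{\epsilon_k}f(x^k,x^k)=\{w:\ f(x^k,y)+\epsilon_k\ge\langle w,y-x^k\rangle\ \ \forall y\in C\}$$
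exist, and they are bounded whenever $\{x^k\}$ is bounded.

**(B₂)** $f(x,s)\le0$ for all $x\in C$ and $s\in S$, and there is $s^0\in S$ with $f(x,s^0)<0$ for all $x\in C\setminus S$.

**(B₃)** Each $f(\cdot,y)$ is upper semicontinuous.

**(B₄)** $F$ is $L$-Lipschitz on $C$ and coercive: for some $\kappa,\kappa'>0$,
$$\langle F(x),x-s^0\rangle\ge\kappa\|x-s^0\|^2-\kappa'\quad\forall x\in C.$$

**(B₅)** $F$ is $\beta$-strongly area-monotone on $S$. This is the form of (1.1) for Lipschitz mappings (Definition 2.1).

Suppose that $f$ is pseudomonotone and strictly paramonotone at some $x^*\in S$, that is, $f(x,x^*)=f(x^*,x)=0$ implies $x\in S$. Then (B₂) holds with $s^0=x^*$, since $f(x,x^*)=0$ forces $f(x^*,x)=0$. (In [3], pseudomonotonicity is worded with respect to $x^*$, but the full property is invoked for the convexity of $S$. We read the assumption in the latter sense.) Coercivity is automatic for bounded $C$, and every Lipschitz strongly monotone mapping satisfies (B₄) and (B₅).

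Condition (1.1) comes from differential equations, where it is now called 2-contraction [22]. Smith [19] and Li and Muldowney [13, 14] showed that it makes bounded trajectories of a $C^1$ system $\dot u=-F(u)$ converge. They exclude closed orbits by shrinking a spanning surface and then apply Pugh's closing lemma. This is the closest earlier work, and the idea of shrinking areas is theirs. Their theorem does not apply here, because the constraint $u\in S$ makes the vector field discontinuous and the iterates follow it only approximately. We replace the closing lemma by an inequality for closed chains of trajectories (Lemma 2.5). The comparison of iterates with a flow follows the method of asymptotic pseudotrajectories [4]. To our knowledge, the resulting theorems are new even for $f=0$.

Section 2 contains the algorithm and the lemmas. Section 3 proves the convergence theorems. Section 4 gives examples and shows that (1.1) is sharp.

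## 2 Preliminaries

For a nonempty closed convex set $D$, the projection $\Pr_D$ is nonexpansive and satisfies $\langle x-\Pr_Dx,y-\Pr_Dx\rangle\le0$ for all $y\in D$. We write $N_D$ for the normal cone, $B(x,\rho)$ for an open ball, and $\mathcal H^2$ for two-dimensional Hausdorff measure. The letter $K$ denotes constants that may change from line to line.

The set $S$ is closed by (B₃). By (B₂), it lies in the convex set $\{s\in C: f(x,s)\le0\ \forall x\in C\}$. Conversely, let $s$ belong to that set, let $y\in C$, and put $x_t=(1-t)s+ty$. Then $0=f(x_t,x_t)\le tf(x_t,y)$, and letting $t\downarrow0$ gives $f(s,y)\ge0$. Hence $S$ is convex. Let $X$ be the linear subspace parallel to its affine hull $\operatorname{aff}S$. The set $Z$ is closed, and it is bounded by (B₄).

**Definition 2.1** A Lipschitz mapping $F$ is *$\beta$-strongly area-monotone* on $S$, where $\beta>0$, if
$$\langle F'(x)u,u\rangle+\langle F'(x)v,v\rangle\ge2\beta\quad\text{for all orthonormal }u,v\in X\tag{2.1}$$
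at almost every point $x$ of the relative interior of $S$. The derivative and the measure are taken within $\operatorname{aff}S$.

Some conclusions use the following stronger form of (B₅).

**(B₆)** On $S$ we have $F=F_1+F_2$, where $F_2$ is monotone, and $F_1$ is $C^1$ near $S$ and satisfies (2.1) at every point of $S$.

Assumption (B₆) holds for every $C^1$ mapping satisfying (1.1) on $S$. It also holds for every $\beta$-strongly monotone mapping, with $F_1=\beta I$.

**Algorithm 1** (The iteration of [3], with corrected parameters)

*Step 0.* Take $x^0\in C$, positive sequences $\{\lambda_k\},\{\beta_k\},\{\xi_k\}$ and numbers $\epsilon_k\ge0$ such that
$$\lambda:=\inf_k\lambda_k>0,\qquad\sum_k(\beta_k^2+\beta_k\epsilon_k)<\infty,\qquad\sum_k\xi_k=\infty,\qquad\frac{\lambda_k\xi_k}{\beta_k}\to0.\tag{2.2}$$

*Step 1.* For $k=0,1,\dots$, compute
$$\begin{cases}w^k\in\partial_2^{\epsilon_k}f(x^k,x^k),\quad\alpha_k=\beta_k/\max\{\lambda_k,\|w^k\|\},\\ y^k=\Pr_C(x^k-\alpha_kw^k),\\ x^{k+1}=\Pr_C(y^k-\xi_kF(y^k)).\end{cases}$$

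Note that (2.2) implies $\xi_k\to0$. One admissible choice, which uses no constants of the problem, is
$$\lambda_k=1,\qquad\beta_k=(k+1)^{-3/4},\qquad\epsilon_k\le\xi_k=(k+1)^{-1}.\tag{2.3}$$

We compare the iterates with the projected dynamical system [8] on $S$.

**Lemma 2.2** (See [7, Chap. III]) *Let $F$ be Lipschitz on the closed convex set $S$. For each $a\in S$ there is a unique locally Lipschitz curve $u:[0,\infty)\to S$ with $u(0)=a$ and $\nu:=-F(u)-\dot u\in N_S(u)$ almost everywhere.*

Write $\varphi_t(a)=u(t)$. Points of $Z$ are fixed by $\varphi_t$. Since $\langle\nu(t),u(t+h)-u(t)\rangle\le0$ for both signs of $h$, we have $\langle\nu,\dot u\rangle=0$ almost everywhere. This and the monotonicity of $N_S$ give
$$\|\dot u\|^2=-\langle F(u),\dot u\rangle,\qquad\|\varphi_t(a)-\varphi_t(b)\|\le e^{Lt}\|a-b\|.\tag{2.4}$$
In particular, $\|\dot u\|\le\|F(u)\|$, and $(t,a)\mapsto\varphi_t(a)$ is Lipschitz on bounded sets.

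The residual $r(x)=\Pr_S(x-F(x))-x$ is $(2+L)$-Lipschitz on $S$ and vanishes exactly on $Z$. The projection inequality gives $\langle r(x),-F(x)\rangle\ge\|r(x)\|^2$. Also $\langle r(u),\nu\rangle\le0$, so
$$\langle r(u),\dot u\rangle\ge\|r(u)\|^2\quad\text{almost everywhere}.\tag{2.5}$$

**Lemma 2.3** *Let $x^0,\dots,x^N$ and $y^0,\dots,y^{N-1}$ lie in $C\cap B(0,R)$. Let $\xi_i>0$, $\delta_i\ge0$ and $t_i=\sum_{l<i}\xi_l$, with $t_N\le2$. Suppose that, for all $s\in S$,*
$$\|y^i-s\|^2\le\|x^i-s\|^2+\delta_i,\qquad\|x^{i+1}-s\|\le\|y^i-\xi_iF(y^i)-s\|.$$
*If all the numbers $\xi_i$, $\operatorname{dist}(x^i,S)$ and $\|x^{i+1}-y^i\|$ are at most $\eta\le1$, then*
$$\max_{i\le N}\|x^i-\varphi_{t_i}(\Pr\nolimits_Sx^0)\|^2\le K\Big(\eta+\sum_i\delta_i\Big),$$
*where $K$ depends only on $R$, $F$ and $S$.*

*Proof* Put $u(t)=\varphi_t(\Pr_Sx^0)$ and $u_i=u(t_i)$. The functions $u,\dot u,\nu$ are bounded on $[0,2]$ in terms of $R,F,S$. First,
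$$\|x^{i+1}-u_i\|^2\le\|y^i-u_i\|^2-2\xi_i\langle F(y^i),y^i-u_i\rangle+K\xi_i^2.$$
Next, $\langle\nu,x^{i+1}-u\rangle\le\|\nu\|\operatorname{dist}(x^{i+1},S)$. Hence, almost everywhere on $[t_i,t_{i+1}]$,
$$\tfrac12\tfrac d{dt}\|x^{i+1}-u\|^2=\langle F(u)+\nu,x^{i+1}-u\rangle\le\langle F(u_i),y^i-u_i\rangle+K\eta.$$
Integrating and adding the two estimates, we get
$$\|x^{i+1}-u_{i+1}\|^2\le(1+2L\xi_i)\big(\|x^i-u_i\|^2+\delta_i\big)+K\eta\xi_i.$$
Since $\|x^0-u_0\|^2\le\eta$ and $\prod_i(1+2L\xi_i)\le e^{4L}$, the result follows. □

Let $|u\wedge v|$ be the area of the parallelogram spanned by $u$ and $v$. Call a smooth field $\omega:\mathbb R^n\to\mathbb R^n$ *admissible* if
$$d\omega_x(u,v):=\langle\omega'(x)u,v\rangle-\langle\omega'(x)v,u\rangle\le|u\wedge v|\quad\forall x,u,v.$$
For a closed Lipschitz curve $\Gamma:[0,1]\to\mathbb R^n$, set
$$\int_\Gamma\omega=\int_0^1\langle\omega(\Gamma),\dot\Gamma\rangle\,ds,\qquad\mathcal A(\Gamma)=\sup_{\omega\text{ admissible}}\int_\Gamma\omega.$$
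This is a dual measure of the area spanned by $\Gamma$, in the spirit of Whitney's flat norm [21]. We use three of its properties.

(a) If $H:[0,1]^2\to\mathbb R^n$ is Lipschitz and $H(0,t)=H(1,t)$, then Stokes' formula gives
$$\mathcal A(H(\cdot,0))\le\mathcal A(H(\cdot,1))+\iint|H_s\wedge H_t|\,ds\,dt.$$
Taking $H=(1-t)\Gamma(s)$ shows that $\mathcal A(\Gamma)<\infty$.

(b) If $\Gamma_m\to\Gamma$ pointwise with a common Lipschitz constant, then $\mathcal A(\Gamma)\le\liminf\mathcal A(\Gamma_m)$. Indeed, the curves converge uniformly and their derivatives converge weakly, so $\int_{\Gamma_m}\omega\to\int_\Gamma\omega$.

(c) If $\omega$ is $\Lambda$-Lipschitz, then $\int_\Gamma\omega\le2\Lambda\mathcal A(\Gamma)$, because the mollifications of $\omega/(2\Lambda)$ are admissible.

The next lemma takes the place of the contraction property of $I-\xi F$ used in [3].

**Lemma 2.4** *Under (B₅), $\mathcal A(\varphi_1\circ\Gamma)\le e^{-2\beta}\mathcal A(\Gamma)$ for every closed Lipschitz curve $\Gamma$ in $S$.*

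*Proof* We may assume that $S$ is not a single point. Fix $0<\xi<1/(2\beta)$. For $x\in S$ put
$$T(x)=\Pr\nolimits_S(x-\xi F(x))=\Pr\nolimits_S(x-\xi\Pr\nolimits_XF(x)).$$

We first smooth $T$. For $0<\eta<1$, let $Q_\eta$ be the mollification of $\Pr_S$ at scale $\eta$. It is smooth and nonexpansive, with values in $S$. Let $\chi$ be a smooth probability density on $\operatorname{aff}S$, compactly supported in the relative interior of $S$, and set
$$F_\eta(x)=\int\Pr\nolimits_XF\big((1-\eta)x+\eta y\big)\chi(y)\,dy.$$
This mapping is smooth near $S$ in $\operatorname{aff}S$. It is $L$-Lipschitz and satisfies (2.1) on $S$ with $(1-\eta)\beta$ in place of $\beta$. For $J=I-\xi F_\eta'(x)$ and orthonormal $u,v\in X$,
$$|Ju\wedge Jv|\le\tfrac12\big(\|Ju\|^2+\|Jv\|^2\big)\le\theta_\eta:=1-2(1-\eta)\beta\xi+L^2\xi^2.$$
Nonexpansive linear maps do not increase areas. Hence the derivative of the smooth map $T_\eta=Q_\eta\circ(I-\xi F_\eta)\circ Q_\eta$ multiplies areas by at most $\theta_\eta$.

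For admissible $\omega$, let $\tilde\omega(x)=T_\eta'(x)^T\omega(T_\eta x)$. Then $d\tilde\omega_x(u,v)=d\omega_{T_\eta x}(T_\eta'u,T_\eta'v)$, so $\tilde\omega/\theta_\eta$ is admissible. Since $\int_{T_\eta\circ\Gamma}\omega=\int_\Gamma\tilde\omega$, we obtain $\mathcal A(T_\eta\circ\Gamma)\le\theta_\eta\mathcal A(\Gamma)$. Letting $\eta\to0$ and using (b),
$$\mathcal A(T\circ\Gamma)\le(1-2\beta\xi+L^2\xi^2)\mathcal A(\Gamma).$$

Now take $\xi=1/m$ and apply this inequality $m$ times. The maps $T^m$ are $e^L$-Lipschitz. For fixed $a\in S$, the points $T^ia$ with $i\le m$ are bounded uniformly in $m$, because $\|Tx-x\|\le\|F(x)\|/m$. Lemma 2.3 with $x^i=y^i=T^ia$ shows that $T^ma\to\varphi_1(a)$. Property (b) completes the proof. □

A *cycle* is a closed curve in $S$ made of finitely many pieces of two kinds. An *arc* from $a$ is the curve $\varphi_t(a)$, $0\le t\le1$. A *jump* is a line segment $[b,b']$. Define
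$$E(a)=\int_0^1\|r(\varphi_t(a))\|^2dt,\qquad\ell(x)=\|r(x)\|+\int_0^1\|\partial_t\varphi_t(x)\|\,dt,$$
and let the *cost* of a jump be $c(b,b')=\|b'-b\|\sup_{[b,b']}\ell$. The function $E$ is continuous and vanishes exactly on $Z$. The function $\ell$ is bounded on bounded sets.

**Lemma 2.5** *Under (B₅), every cycle satisfies*
$$\sum_{\rm arcs}E(a)\le K_0\sum_{\rm jumps}c(b,b'),\qquad K_0=1+\frac{2(2+L)e^L}{1-e^{-2\beta}}.$$

*Proof* Parametrize the cycle as $\Gamma:[0,1]\to S$ by rescaling each piece affinely, and put $H(s,t)=\varphi_t(\Gamma(s))$. Over an arc, $H(s,t)=\varphi_{t+\tau(s)}(a)$ with $\tau$ affine, so $|H_s\wedge H_t|=0$ almost everywhere. Over a jump, (2.4) gives $\iint\|H_s\|\|H_t\|\le e^Lc(b,b')$. By (a) and Lemma 2.4,
$$(1-e^{-2\beta})\mathcal A(\Gamma)\le e^L\sum c(b,b').$$
On the other hand, (2.5) and property (c), applied to $r\circ\Pr_S$, give
$$\sum E(a)-\sum c(b,b')\le\int_\Gamma r\le2(2+L)\mathcal A(\Gamma).$$
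The two inequalities prove the lemma. □

Jumps near a solution have quadratically small cost. For $x\in S$ and $z\in Z$, put
$$\Delta(x,z)=\|x-z\|^2+\langle F(z),x-z\rangle.$$
Both terms are nonnegative, and $\Delta(\cdot,z)$ is convex.

**Lemma 2.6** *Let $K_1=2(3+L+Le^L)$. For $z,z'\in Z$ and $b,b'\in S$,*
$$\Delta(z',z)\le(1+L)\|z'-z\|^2,\qquad c(b,b')\le K_1\max\{\Delta(b,z),\Delta(b',z)\}.$$

*Proof* The first inequality follows from $\langle F(z),z'-z\rangle\le\langle F(z)-F(z'),z'-z\rangle$.

For the second, let $\rho^2$ denote the maximum. Take $x\in[b,b']$, so that $\Delta(x,z)\le\rho^2$, and put $u(t)=\varphi_t(x)$. Then $\|u-z\|\le e^L\rho$ on $[0,1]$. With $W^2=\int_0^1\|\dot u\|^2dt$, (2.4) yields
$$W^2=\langle F(z),x-u(1)\rangle+\int_0^1\langle F(z)-F(u),\dot u\rangle\,dt\le\rho^2+Le^L\rho W,$$
where we used $\langle F(z),u(1)-z\rangle\ge0$. Thus $W\le(1+Le^L)\rho$. Since $\|r(x)\|\le(2+L)\rho$ and $\|b'-b\|\le2\rho$, the result follows. □

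**Lemma 2.7** (i) *Under (B₆), each $z_0\in Z$ has an open ball $B_0$ around it, a unit vector $\hat v$ and a number $\Lambda$ such that*
$$\langle F(x)-F(x'),x-x'\rangle\ge\tfrac\beta2\|x-x'\|^2-\Lambda\langle x-x',\hat v\rangle^2\quad\forall x,x'\in S\cap B_0.\tag{2.6}$$
*The function $\langle\cdot,\hat v\rangle$ is bi-Lipschitz on $Z\cap B_0$, and $\mathcal H^2(Z)=0$.*

(ii) *Under (B₄), Problem $VIKF(F+q,f,C)$ has finitely many solutions for almost every $q\in\mathbb R^n$.*

*Proof* (i) The quadratic form $\langle F_1'(z_0)v,v\rangle$ on $X$ has at most one eigenvalue below $\beta$. It is therefore at least $\beta\|v\|^2-\Lambda\langle v,\hat v\rangle^2$ for suitable $\hat v$ and $\Lambda$. The continuity of $F_1'$ and the monotonicity of $F_2$ give (2.6).

For $x,x'\in Z$, the left side of (2.6) is nonpositive, which proves the bi-Lipschitz property. So the compact set $Z$ is a finite union of Lipschitz images of subsets of $\mathbb R$, and $\mathcal H^2(Z)=0$.

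(ii) The mapping $\Phi(w)=F(\Pr_Sw)+w-\Pr_Sw$ is Lipschitz on $\mathbb R^n$. By the area formula [10],
$$\int\#\big(\Phi^{-1}(-q)\cap B(0,m)\big)\,dq=\int_{B(0,m)}|\det\Phi'|<\infty,\qquad m=1,2,\dots$$
Hence, for almost every $q$, all bounded subsets of $\Phi^{-1}(-q)$ are finite.

Each solution $z$ of the shifted problem gives a point $w=z-F(z)-q$ with $\Pr_Sw=z$ and $\Phi(w)=-q$. These points form a bounded set, because $F+q$ again satisfies (B₄). □

## 3 Convergence Results

**Theorem 3.1** *Assume (B₁)–(B₅). Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 1 are bounded, $\|x^k-y^k\|\to0$, and the following statements hold.*

(i) *At least one cluster point of $\{x^k\}$ solves $VIKF(F,f,C)$.*

(ii) *If (B₆) holds, or more generally if $\mathcal H^2(Z)=0$, then every cluster point is a solution.*

(iii) *If $Z$ is finite, then $\{x^k\}$ and $\{y^k\}$ converge to the same solution. This applies when $F$ is strongly monotone. It also applies to $F+q$ in place of $F$, for almost every $q\in\mathbb R^n$.*

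We prove the theorem through five claims.

**Claim 1** Put $\delta_k=\beta_k^2+2\beta_k\epsilon_k/\lambda$ and $\psi=-2f(\cdot,s^0)$. Then
$$\|y^k-s\|^2\le\|x^k-s\|^2+\delta_k\quad\forall s\in S,\tag{3.1}$$
$$\|y^k-s^0\|^2\le\|x^k-s^0\|^2-\alpha_k\psi(x^k)+\delta_k.\tag{3.2}$$
Moreover, the iterates are bounded and $\xi_k/\alpha_k\to0$.

*Proof* We have $\alpha_k\|w^k\|\le\beta_k$ and $\alpha_k\le\beta_k/\lambda$. Thus, for $s\in S$,
$$\|y^k-s\|^2\le\|x^k-\alpha_kw^k-s\|^2\le\|x^k-s\|^2+2\alpha_kf(x^k,s)+\delta_k.$$
With (B₂), this gives (3.1) and (3.2).

By (B₄) and $\xi_k\to0$, for all large $k$,
$$\|x^{k+1}-s^0\|^2\le\|y^k-\xi_kF(y^k)-s^0\|^2\le(1-\kappa\xi_k)\|y^k-s^0\|^2+K\xi_k.$$
Hence $V_k=\|x^k-s^0\|^2$ satisfies $V_{k+1}\le\max\{V_k,K/\kappa\}+\delta_k$. Since $\sum\delta_k<\infty$, both sequences are bounded. By (B₁), $\{w^k\}$ is bounded as well, so $\xi_k/\alpha_k\le K\lambda_k\xi_k/\beta_k\to0$. □

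**Claim 2** The numbers $d_k=\operatorname{dist}(x^k,S)$, $\|x^k-y^k\|$ and $\|x^{k+1}-x^k\|$ tend to zero.

*Proof* We have $\|x^{k+1}-y^k\|\le K\xi_k$. Therefore (3.1), with $s=\Pr_Sx^k$, and (3.2) give
$$d_{k+1}^2\le d_k^2+\delta_k+K\xi_k,\qquad\alpha_k\psi(x^k)\le V_k-V_{k+1}+\delta_k+K\xi_k.\tag{3.3}$$
Fix $\eta\in(0,1)$. For large $k$, choose $m=m(k)<k$ with $\eta\le\sum_{i=m}^{k-1}\xi_i\le2\eta$. Then $m\to\infty$ and $\sum_{i=m}^{k-1}\alpha_i\to\infty$, while $\sum_{i=m}^{k-1}\alpha_i\psi(x^i)$ stays bounded. So there are indices $i(k)\in[m,k)$ with $\psi(x^{i(k)})\to0$.

The function $\psi$ is lower semicontinuous and positive outside $S$, whence $d_{i(k)}\to0$. Summing the first inequality in (3.3) from $i(k)$ to $k-1$ gives $\limsup d_k^2\le2K\eta$. Thus $d_k\to0$.

Finally, (3.1) gives $\|x^k-y^k\|\le d_k+(d_k^2+\delta_k)^{1/2}\to0$, and then $\|x^{k+1}-x^k\|\to0$. □

Put
$$t_k=\sum_{i<k}\xi_i,\qquad k_j=\min\{k:t_k\ge j\},\qquad p_j=\Pr\nolimits_Sx^{k_j},\qquad\zeta_j=\|p_{j+1}-\varphi_1(p_j)\|.$$
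By *link $j$* we mean the arc from $p_j$ followed by the jump from $\varphi_1(p_j)$ to $p_{j+1}$. Let $D\subseteq S$ be a compact convex set containing all $p_j$ and $\varphi_1(p_j)$, and let $M=\sup_D\ell$.

**Claim 3** We have $\zeta_j\to0$. Every cluster point of $\{x^k\}$ has the form $\varphi_t(p)$, where $t\in[0,1]$ and $p$ is a cluster point of $\{p_j\}$. Statement (i) holds.

*Proof* Lemma 2.3 and Claims 1 and 2 give
$$\max_{k_j\le k\le k_{j+1}}\|x^k-\varphi_{t_k-t_{k_j}}(p_j)\|\to0.$$
Since $t_{k_{j+1}}-t_{k_j}\to1$, the first two assertions follow.

Apply Lemma 2.5 to the cycle formed by links $0,\dots,N-1$ and the jump $[p_N,p_0]$. This gives
$$\sum_{j<N}E(p_j)\le K_0M\Big(\operatorname{diam}D+\sum_{j<N}\zeta_j\Big)=o(N).$$
So $E$ vanishes at some cluster point of $\{p_j\}$. That point lies in $Z$ and is a cluster point of $\{x^k\}$. □

**Claim 4** Statement (ii) holds.

*Proof* By Lemma 2.7, we may assume that $\mathcal H^2(Z)=0$. By Claim 3, it suffices to show that every cluster point $p$ of $\{p_j\}$ lies in $Z$. Suppose instead that $E(p)=3\gamma>0$.

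Cover the compact set $Z$ by balls $B(z_i,\rho_i)$, $i=1,\dots,m$, with $z_i\in Z$ and
$$K_0K_1(1+L)\sum_i\rho_i^2\le\gamma.$$
By Lemma 2.6, the relatively open sets
$$U_i=\{x\in S:\ \Delta(x,z_i)<(1+L)\rho_i^2\}$$
also cover $Z$. By compactness, $E\ge\eta$ on $D\setminus\bigcup U_i$ for some $\eta>0$. Choose $\zeta>0$ with
$$K_0M\zeta\le\eta,\qquad K_0M\zeta(m+2)<\gamma.$$
Then choose $j_0<j_1$ such that $E(p_{j_0})\ge2\gamma$, $\|p_{j_1}-p_{j_0}\|\le\zeta$, and $\zeta_j\le\zeta$ for all $j\ge j_0$.

We build a cycle, starting with link $j_0$. On arriving at $p_j$ at the end of a link, with $j<j_1$, we continue as follows.

1. If $p_j\notin\bigcup U_i$, we take link $j$.
2. Otherwise, we pick $i$ with $p_j\in U_i$ and let $j'\in[j,j_1)$ be the last index with $p_{j'}\in U_i$. We jump to $p_{j'}$ and take link $j'$.

On arriving at $p_{j_1}$, we jump to $p_{j_0}$.

Each $i$ is picked at most once, and the corresponding jump inside $U_i$ costs at most $K_1(1+L)\rho_i^2$. Let $N$ be the number of times the first rule is used. There are at most $N+m+2$ other jumps, each of cost at most $M\zeta$. Lemma 2.5 gives
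$$2\gamma+N\eta\le K_0M\zeta(N+m+2)+\gamma<N\eta+2\gamma,$$
a contradiction. □

**Claim 5** Statement (iii) holds.

*Proof* The sequence $\{x^k\}$ is bounded and its increments tend to zero, so its set of cluster points is connected. If $Z$ is finite, Claim 4 shows that this set is a single point of $Z$.

Strong monotonicity allows at most one solution. Assumptions (B₄) and (B₅) are preserved by constant shifts, so the last assertion follows from Lemma 2.7(ii). □

This proves Theorem 3.1. Under (B₆), the set $Z$ may still contain curves. The next theorem gives convergence of the whole sequence in that case too, provided the lower level has an error bound.

**(B₇)** For each bounded set $B\subseteq C$ there are $\kappa_B,\pi_B>0$ such that $-f(x,s^0)\ge\kappa_B\operatorname{dist}(x,S)^{\pi_B}$ on $B$.

This is trivial for $f=0$. It follows from (B₂) and (B₃) whenever $C$ and $f$ are semialgebraic. Indeed, the function
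$$t\mapsto\min\{-f(x,s^0):\ x\in C,\ \|x\|\le R,\ \operatorname{dist}(x,S)\ge t\},\qquad t>0,$$
is then positive, nondecreasing and semialgebraic where defined. It is therefore bounded below by a power of $t$ near zero [5, Sect. 2.6].

**Theorem 3.2** *Assume (B₁)–(B₄), (B₆) and (B₇), and use the parameters (2.3). Then $\{x^k\}$ and $\{y^k\}$ converge to the same solution of $VIKF(F,f,C)$.*

*Proof* **Step 1: the errors $\zeta_j$ decay geometrically.** Repeat the proof of Claim 2 with $m=k-\lceil k^{7/8}\rceil$. Over $m\le i<k$ we have $\sum(\xi_i+\delta_i)=O(k^{-1/8})$ and $\sum\alpha_i\ge k^{1/8}/K$. So $\psi(x^i)=O(k^{-1/8})$ for some such $i$. By (B₇) and (3.3), $d_k=O(k^{-\tau})$ for some $\tau>0$.

Moreover, $k_j\ge e^{j-1}$ for $j\ge1$, and $t_{k_{j+1}}-t_{k_j}=1+O(1/k_j)$. Lemma 2.3 now gives $\zeta_j\le K\theta^j$ for some $\theta\in(0,1)$.

**Step 2: a local error bound.** Let $\Omega$ be the set of cluster points of $\{x^k\}$. It is a compact connected subset of $Z$, and by Claim 3 it is also the set of cluster points of $\{p_j\}$. Suppose that it has more than one point.

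Take $z_0\in\Omega$, with $B_0$ and $\hat v$ as in Lemma 2.7. A continuum with more than one point contains such a continuum in every neighborhood of each of its points [17, Chap. V]. Choose one, $\Omega'\subseteq\Omega\cap B_0$. The function $\langle\cdot,\hat v\rangle$ maps $\Omega'$ onto a nondegenerate interval $J$ and has a Lipschitz inverse there. Thus $\Omega'$ is a Lipschitz curve.

Choose $z_1\in\Omega'$ and a ball $B_1\subseteq B_0$ centered at $z_1$ whose image under $\langle\cdot,\hat v\rangle$ lies in $J$. For each $x\in S\cap B_1$ there is $z\in\Omega'$ with $\langle x-z,\hat v\rangle=0$. Write $r=r(x)$ and add the inequalities
$$\langle F(z),x+r-z\rangle\ge0,\qquad\langle r+F(x),z-x-r\rangle\ge0.$$
Together with (2.6), this gives
$$\tfrac\beta2\|x-z\|^2\le\langle F(x)-F(z),x-z\rangle\le(1+L)\|r\|\,\|x-z\|.$$
Hence
$$\operatorname{dist}(x,\Omega')\le K\|r(x)\|\quad\forall x\in S\cap B_1.\tag{3.4}$$
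In particular, $Z\cap B_1\subseteq\Omega'$. Fix $\rho>0$ so small that $B(z_1,2e^L\rho)\subseteq B_1$ and $\Omega\not\subseteq B(z_1,2\rho)$.

**Step 3: an estimate along one link.** Put $\Delta(x)=\min_{z\in Z}\Delta(x,z)$ and $\Delta_j=\Delta(p_j)$. The function $\Delta$ is Lipschitz on bounded sets and vanishes on $Z$, so $\Delta_j\to0$.

Let $p_j\in B(z_1,\rho)$ and $u(t)=\varphi_t(p_j)$. This curve stays in $B_1$ for $t\le1$. There is $t'\in[0,\frac12]$ with $\|r(u(t'))\|^2\le2E(p_j)$. By (3.4) and (2.4), some $z\in Z$ satisfies $\|u-z\|^2\le KE(p_j)$ on $[t',1]$. For $g=\langle F(z),u-z\rangle$ we have, almost everywhere,
$$g\le L\|u-z\|^2-\tfrac12\tfrac d{dt}\|u-z\|^2,\qquad\dot g=\langle F(z)-F(u),\dot u\rangle-\|\dot u\|^2\le\tfrac{L^2}4\|u-z\|^2.$$
The first inequality bounds the mean of $g$ on $[t',1]$ by $KE(p_j)$. The second then gives $g(1)\le KE(p_j)$. Therefore $\Delta(u(1))\le KE(p_j)$, and
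$$\Delta_{j+1}\le K\big(E(p_j)+\zeta_j\big).\tag{3.5}$$

**Step 4: the sequence cannot cross the ball.** There are arbitrarily late index intervals $[m_0,m_1]$ on which $p_j\in B(z_1,\rho)$, with $p_{m_0}\in B(z_1,\rho/2)$ and $p_{m_1+1}\notin B(z_1,\rho)$.

Let $m_0\le m<m'\le m_1$, and let $z,z'\in Z$ attain the minima $\Delta_m,\Delta_{m'}$. For large $m_0$ these points lie in $B_1$, hence in $\Omega'$. Form a cycle from the jump $[z,p_m]$, links $m,\dots,m'-1$, the jump $[p_{m'},z']$, and $N$ jumps of length $O(1/N)$ between points of $\Omega'$ that lead back to $z$. By Lemma 2.6, the last $N$ jumps have total cost $O(1/N)$. Apply Lemma 2.5, let $N\to\infty$, and use (3.5). We obtain
$$\sum_{j=m}^{m'}\Delta_j\le K_2\big(\Delta_m+\Delta_{m'}+\theta^m\big),\tag{3.6}$$
with $K_2>1$ independent of the interval. This also holds for $m=m'$. Increasing $\theta$ if necessary, we may assume $1-1/K_2\le\theta<1$.

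Let $\sigma$ be the right side of (3.6) for $(m,m')=(m_0,m_1)$. Then $\sigma\to0$ as $m_0\to\infty$. Fix $j\in[m_0,m_1]$, and put $h=\min\{j-m_0,m_1-j\}$ and $\Sigma_i=\sum_{|l-j|\le i}\Delta_l$. For $1\le i\le h$, (3.6) reads $\Sigma_i\le K_2(\Sigma_i-\Sigma_{i-1}+\theta^{j-i})$, so $\Sigma_{i-1}\le\theta\Sigma_i+\theta^{j-i}$. Iterating gives
$$\Delta_j=\Sigma_0\le\theta^h\sigma+j\theta^{j-1}.$$
Hence $\sum_{j=m_0}^{m_1}\sqrt{\Delta_j}\to0$ as $m_0\to\infty$. But (2.4) gives
$$\frac\rho2\le\sum_{j=m_0}^{m_1}\|p_{j+1}-p_j\|\le\sum_{j=m_0}^{m_1}\Big((1+e^L)\sqrt{\Delta_j}+\zeta_j\Big)\to0.$$
This contradiction shows that $\Omega$ is a single point. □

We now turn to lexicographic variational inequalities, where $f(x,y)=\langle G(x),y-x\rangle$. If $G$ is $L_G$-Lipschitz, paramonotonicity can be dropped by using Korpelevich's extragradient step [12], as Maingé [16] did for strongly monotone $F$.

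**Algorithm 2**

*Step 0.* Take $x^0\in C$, $0<\gamma<1/L_G$, and $\xi_k>0$ with $\xi_k\to0$ and $\sum\xi_k=\infty$.

*Step 1.* For $k=0,1,\dots$, compute
$$v^k=\Pr\nolimits_C(x^k-\gamma G(x^k)),\qquad y^k=\Pr\nolimits_C(x^k-\gamma G(v^k)),\qquad x^{k+1}=\Pr\nolimits_C(y^k-\xi_kF(y^k)).$$

**Theorem 3.3** *Let $G$ be pseudomonotone and $L_G$-Lipschitz on $C$, and let $S\ne\emptyset$. Let $F$ satisfy (B₄), for some $s^0\in S$, and (B₅). Then all conclusions of Theorem 3.1 hold for Algorithm 2.*

*Proof* The set $S$ is closed and convex as before. The extragradient inequality [11, Sect. 12.1] states that
$$\|y^k-s\|^2\le\|x^k-s\|^2-(1-\gamma^2L_G^2)\|x^k-v^k\|^2\quad\forall s\in S.$$
So (3.1) and (3.2) hold with $\delta_k=0$, $\alpha_k=1$ and
$$\psi(x)=(1-\gamma^2L_G^2)\|x-\Pr\nolimits_C(x-\gamma G(x))\|^2.$$
This function is continuous and positive outside $S$, and $\xi_k/\alpha_k\to0$. The proof of Theorem 3.1 uses nothing else about the passage from $x^k$ to $y^k\in C$. □

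## 4 Illustrative Examples

**Example 4.1** (The step sizes) Let $C=\mathbb R$, $f=0$, $F(x)=x$ and $x^0=1$. For summable $\xi_k\in(0,1)$, as prescribed in [3] (with the factor $\mu=1$ there), the iterates tend to $\prod_k(1-\xi_k)>0$. The solution is $0$.

Taking $\xi_k=\beta_k\le1$ also fails. Let $f(x,y)=x(y-x)$, $F(x)=x-1$, $\lambda_k=1$ and $x^0=1$. Then $x^{k+1}=(1-\beta_k)^2x^k+\beta_k$ stays in $[\frac12,1]$, whereas $Z=\{0\}$.

**Example 4.2** (A nonmonotone problem) Let $n\ge3$, $C=[-1,1]^n$ and $f(x,y)=|y_n|-|x_n|$, so that $S=\{x\in C:x_n=0\}$. Let
$$F(x)=(D+B)x,\qquad D=\operatorname{diag}(-1,2,\dots,2),$$
where $B$ is any skew-symmetric matrix with $B_{12}\ne0$. Take $w^k=(0,\dots,0,\operatorname{sign}x_n^k)$. All assumptions of Theorem 3.2 hold, with $\beta=\frac12$. Hence Algorithm 1 with the parameters (2.3) converges to a solution from every starting point.

Since $B_{12}\neq0$, the mapping $F$ is not a gradient on $S$. For $a=(1,0,\dots,0)$ and any $z$,
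$$\langle F(a),a-z\rangle+\langle F(-a),-a-z\rangle=-2.$$
So there is no Minty solution, that is, no $z\in S$ with $\langle F(x),x-z\rangle\ge0$ for all $x\in S$. In particular, $F$ is not pseudomonotone on $S$. For $n=3$ and $B_{12}=1$, the solutions are $0$ and $\pm(1,\frac12,0)$.

**Proposition 4.3** (Sharpness) *Let $n\ge2$, and let $D$ be a symmetric matrix with eigenvalues $\mu_1\le\mu_2\le\cdots$. The following are equivalent.*

(a) *$\mu_1+\mu_2>0$.*

(b) *For every skew-symmetric $B$, every $q$, every compact convex $C$ and every $f$ satisfying (B₁)–(B₃), all cluster points of Algorithm 1 with $F(x)=(D+B)x+q$ are solutions.*

*If (a) fails, there is such a problem and a starting point for which no choice of positive step sizes produces a cluster point that is a solution.*

*Proof* Theorem 3.1(ii) shows that (a) implies (b).

Suppose that $\mu_1+\mu_2\le0$. Let $C$ be the closed unit disc in the plane of two orthonormal eigenvectors for $\mu_1$ and $\mu_2$. Take $f=0$, $w^k=0$ and $q=0$. Choose $B$ so that this plane is invariant and $D+B$ acts on it as
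$$A=\begin{pmatrix}\mu_1&b\\-b&\mu_2\end{pmatrix},\qquad 2b>\mu_2-\mu_1.$$
The eigenvalues $\mu,\bar\mu$ of $A$ are nonreal, and $\operatorname{Re}\mu\le0$. A nonzero solution would be a real eigenvector of $A$, so $Z=\{0\}$.

Let $a\in\mathbb C^2$ be a left eigenvector for $\mu$. Then $\|x\|_*=|a^Tx|$ is a norm on the plane, and
$$\|x-\xi Ax\|_*=|1-\xi\mu|\,\|x\|_*\ge\|x\|_*\quad\forall\xi>0.$$
At each iteration, either the projection is inactive and $\|x^{k+1}\|_*\ge\|x^k\|_*$, or $x^{k+1}$ lies on the unit circle. Hence, for every $x^0\ne0$, the iterates stay away from $Z$. □

We end with two remarks on the scope of the results.

(a) Condition (1.1) does not cover all monotone mappings. By Proposition 4.3 with $D=0$, Algorithm 1 can fail for them.

(b) We do not know whether the condition $\mathcal H^2(Z)=0$ in Theorem 3.1(ii) can be dropped for mappings that satisfy only (B₄) and (B₅).
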